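\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbf M}
\newcommand{\W}{\mathcal W}
\newcommand{\Linf}{\mathcal L_\infty}
\newcommand{\Lzero}{\mathcal L_\sqcap}
\newcommand{\Lcut}{\mathcal L_\circ}
\newcommand{\Ltor}{\mathcal L_\bullet}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Training Convolutional Neural Networks on Windows Smaller than Their Receptive Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large spatial problems are often solved by training a convolutional neural network (CNN) on small windows of a stationary signal and then running it on the whole domain. The known guarantees for this practice grow with the ratio of the receptive field to the window width, so they say little about a deep network trained on a small window. In this paper, we remove the receptive field from the bound by padding the window periodically and drawing its shape at random. For tasks generated locally from independent noise, training on a torus of relative volume $N$ leaves a squared gap of order $(\log N)/N$ between the root losses. At a given product of filter norms, this holds for every depth, filter width and number of channels. The rate is optimal up to the logarithm, and neither zero padding nor a fixed period admits such a bound. For bounded ergodic inputs and arbitrary bounded labels, we prove that the gap on random periodic windows vanishes uniformly over architectures if and only if the input is mixing of all orders. On a pixel grid, a window of random prime width needs to be only about logarithmic in the receptive field.
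\end{abstract}

\section{Introduction}

The cost of training a model on a spatial problem grows with the area of the examples, and so does the cost of labeling them. Convolutional neural networks (CNNs) offer a way around this, since the same filters can be applied to a domain of any size. One trains on small windows and deploys on large ones. The saving depends on how small the windows can be.

Owerko, Kanatsoulis and Ribeiro \cite{OKR} studied this question for jointly stationary signals $X$ and $Y$ on the line. Consider a CNN with $L$ layers, filters of width $K$, and product of filter $L^1$ norms $H$. Let $\Lzero$ be its mean squared error on an output window of width $B$ when the input is set to zero outside a window of width $A\ge B$. Let $\Linf$ be its error on the whole signal. Their main theorem states that
\begin{equation}\label{eq:old}
\Linf\le\Lzero+H\,\frac{B+LK-A}{B}\,\var(X).
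\end{equation}
Constant inputs show that this cannot hold exactly as printed. The journal version \cite{OKBBR} works in $\R^d$, adds a cross term, and uses the error $H^2\E[X(0)^2]\,((B+LK)^d-A^d)_+/B^d$. Garcia Camargo, Wang and Ribeiro \cite{GWR} recently obtained an error of order $LK/A+(LK/A)^2$ for graph networks on planar grids. All of these bounds count the outputs whose receptive field leaves the window, and none is small once $A\le LK/2$. Effective receptive fields can be narrower than $LK$ \cite{Luo}, but they also grow with the depth and the filter width.

Periodic boundary conditions are a classical alternative to truncation. In stochastic homogenization, Clozeau, Josien, Otto and Xu \cite{CJOX} contrast periodizing a sample, whose bias is of surface order, with periodizing the random model, whose bias is of inverse volume order. We use both constructions. A network can resonate with a fixed period, and we borrow the remedy of choosing the period at random from fingerprinting \cite{KR} and lattice quadrature \cite{KKNU}.

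In this paper, we show that a random periodic window does not need to contain the receptive field. A deep network sees each input in such a window many times, and the errors caused by this repetition could accumulate over the layers. We prove that they do not. As in \cite{BK}, we read the normalized weights as a random path through the network. The new step is to change the coupling between the periodic and the true input along this path, and to count the changes with an upcrossing inequality. We make three contributions.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item A transfer bound for local tasks in which $LK/A$ is replaced by a term of order $(\log A)/A^d$, together with lower bounds (Theorem~\ref{thm:rate} and Proposition~\ref{prop:lower}).
\item A characterization of the bounded ergodic inputs for which these windows transfer uniformly over architectures (Theorem~\ref{thm:mixing}).
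\item A version for images with ordinary circular padding (Corollary~\ref{cor:pixels}).
\end{enumerate}
Compared with \cite{OKR}, we change the padding and restrict the long-range dependence of the signals. Proposition~\ref{prop:lower} and Theorem~\ref{thm:mixing} show why both changes are needed.

\noindent\textbf{Notation:} For $t\in\R^d$, $|t|$ is the maximum norm. For a random variable $Z$, $\|Z\|_2=(\E Z^2)^{1/2}$ and $\sd(Z)$ is the standard deviation. We write $\sd(X)$ for $\sd(X(0))$. The shift is $(\theta_tX)(s)=X(t+s)$. Constants $C$ are absolute, and constants with subscripts depend only on those subscripts.

\section{Learning from stationary signals}

The goal is to predict a signal $Y$ from a signal $X$, both real valued and indexed by $\R^d$. A model $\Phi$ is judged by its error per unit volume,
\begin{equation}\label{eq:linf}
\Linf=\E\Big[\lim_{T\to\infty}T^{-d}\int_{[-T/2,T/2]^d}|\Phi(X)(t)-Y(t)|^2\,dt\Big].
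\end{equation}

\subsection{Stationary Signals}

The pair $(X,Y)$ is jointly stationary if its law is invariant under shifts. We use two ways of limiting its dependence, one quantitative and one qualitative.

\begin{definition}\label{def:local}
The task $(X,Y)$ is \emph{$r$-local} if $(X(t),Y(t))=G(\theta_t\xi)$, where $\xi$ is a stationary Poisson process on $\R^d$ with i.i.d.\ marks, and the measurable map $G$ depends only on the marked points in $[-r,r]^d$.
\end{definition}
\noindent The points may represent agents placed uniformly at constant density, as in the experiments of \cite{OKR}. The intensity and the marks are arbitrary, and $G$ need not be continuous.

\begin{definition}\label{def:mixing}
The signal $X$ is \emph{mixing of all orders} if, for every $k$ and all bounded measurable functions $F_1,\dots,F_k$ of $X$,
\[
\E\prod_{j=1}^kF_j\circ\theta_{t_j}\longrightarrow\prod_{j=1}^k\E F_j
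\qquad\text{as }\min_{i\ne j}|t_i-t_j|\to\infty .
\]
\end{definition}
\noindent This condition imposes no rate of decay.

\subsection{Convolutional Networks}

Starting from $x_0=X$, channel $a$ of layer $l$ computes
\begin{equation}\label{eq:cnn}
x_l^a(t)=\sigma_l^a\Big(\sum_b\int x_{l-1}^b(t-s)\,h_l^{ab}(ds)\Big).
\end{equation}
The last layer has one channel, and $\Phi(X)=x_L$. The filters are finite signed measures, which covers both continuous filters and filters with finitely many taps. We set
\[
\|h_l\|_1=\max_a\sum_b|h_l^{ab}|(\R^d),\qquad H=\prod_{l=1}^L\|h_l\|_1 .
\]
With one channel per layer, this is the constant $H$ in \eqref{eq:old}.

\section{Training on a random periodic window}

Let $\mathbf U$ be a $d\times d$ matrix with independent entries uniform on $[-1/d,1/d]$, independent of the signals. Define
\begin{equation}\label{eq:window}
\M=\tfrac A3(2\mathbf I+\mathbf U),\qquad \W=\M[-\tfrac12,\tfrac12)^d .
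\end{equation}
Then $\frac A3|z|\le|\M z|\le A|z|$ for all $z$, so the window $\W$ lies in the cube of width $A$. For $d=1$ it is an interval whose length is uniform on $[A/3,A]$. Write $[t]$ for the point of $\W$ that equals $t$ modulo the lattice $\M\Z^d$. Let $u$ be uniform on $\W$, and put $\tilde X(t)=X([u+t])$ and $\tilde Y(t)=Y([u+t])$. The \emph{window loss} is
\begin{equation}\label{eq:lcut}
\Lcut=\E\,|\Phi(\tilde X)(0)-\tilde Y(0)|^2 .
\end{equation}
This is the average error over $\W$ when opposite faces of $\W$ are glued together. Only data in $\W$ are read, and every feature map is computed on $\W$ alone. Each training example receives a new $\M$.

A simulator for a local task can also generate the example directly on the torus. Let $\xi^\bullet$ be the periodic repetition of the points of $\xi$ in $\W$, and let $(X^\bullet(t),Y^\bullet(t))=G(\theta_t\xi^\bullet)$. The \emph{torus loss} is
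\begin{equation}\label{eq:ltor}
\Ltor=\E\,|\Phi(X^\bullet)(u)-Y^\bullet(u)|^2 .
\end{equation}
The following assumptions hold throughout.

\begin{assumption}
The signals are jointly stationary, measurable, square integrable and mean-square continuous.
\end{assumption}
\noindent For a CNN, the ergodic theorem then gives $\Linf=\E|\Phi(X)(0)-Y(0)|^2$. The pair $(\tilde X,\tilde Y)$ is jointly stationary as well, because $[u+t]$ is uniform on $\W$ for every $t$.

\begin{assumption}
The filters are supported in $[-K/2,K/2]^d$, and every $\sigma_l^a$ is $1$-Lipschitz.
\end{assumption}
\noindent We do not require $\sigma_l^a(0)=0$, so arbitrary biases are allowed.

Under these assumptions alone, the boundary count behind \eqref{eq:old} carries over to the new window.

\begin{proposition}\label{prop:basic}
Every CNN satisfies $(\sqrt{\Linf}-\sqrt{\Lcut})^2\le12d\,H^2\var(X)\,LK/A$.
\end{proposition}

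Our main result removes $L$ and $K$.

\begin{theorem}\label{thm:rate}
Let the task be $r$-local, let $A\ge52r$, and put $N=(A/r)^d$. Then every CNN, of any depth, filter width and number of channels, satisfies
\begin{align}
\big(\sqrt{\Linf}-\sqrt{\Ltor}\big)^2&\le C_d\,S^2\,\frac{\log N}{N},\label{eq:torus}\\
\big(\sqrt{\Linf}-\sqrt{\Lcut}\big)^2&\le C_d\,S^2\Big(\frac rA+\frac{\log N}{N}\Big),\label{eq:cut}
\end{align}
where $S=H\sd(X)+\sd(Y)$.
\end{theorem}

All proofs are in the appendices. If $\Delta$ is the right side of \eqref{eq:torus}, then $\Linf\le\Ltor+\Delta+2\sqrt{\Ltor\Delta}$. This has the form of the bound in \cite{OKBBR}, with a surface-to-volume ratio replaced by nearly the inverse volume. The window is now compared with the range $r$ of the task, and the network enters only through $H$. The bounds are also two-sided. A minimizer of $\Ltor$ over any family of networks with a common bound on $H$ therefore has $\sqrt{\Linf}$ within $2\sqrt\Delta$ of the best value in the family.

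Exact locality is not needed for \eqref{eq:cut}. Suppose $(X,Y)$ is jointly stationary with an $r$-local pair $(X',Y')$. By \eqref{eq:lip} below, passing from one pair to the other changes $\sqrt{\Linf}$ and $\sqrt{\Lcut}$ by at most $H\|X(0)-X'(0)\|_2+\|Y(0)-Y'(0)\|_2$. This accounts, for example, for the tails of the Gaussian pulses used in \cite{OKR}.

\begin{proposition}\label{prop:lower}
Let $A\ge52r$. In each case below there are an $r$-local task and a one-layer CNN, with $H=\var(X)=1$ and $\var(Y)\le1$, that have the stated property.
\begin{enumerate}[label=(\roman*)]
\item With zero padding, $\Lzero=0$ and $\Linf=1$.
\item With any deterministic $\M$, $\Lcut=\Ltor=0$ and $\Linf=1/2$.
\item Let $\M$ have any law such that $0<|\det\M|\le A^d$ and all nonzero lattice vectors are longer than $2r$. Then $\sqrt{\Linf}-\sqrt{\Ltor}\ge1/(5\sqrt N)$.
\item With $\M$ as in \eqref{eq:window}, $\Linf=0$ and $\Lcut\ge r/A$.
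\end{enumerate}
\end{proposition}

Thus no choice of random torus improves \eqref{eq:torus} by more than the logarithm, and \eqref{eq:cut} has the optimal order when $d\ge2$. The next theorem identifies the weakest hypothesis under which the receptive field can be removed, without asking for a rate.

\begin{theorem}\label{thm:mixing}
Let $X$ and $Y$ be bounded, and let $X$ be ergodic. Let $\Gamma(A)$ be the supremum of $|\sqrt{\Linf}-\sqrt{\Lcut}|$ over all CNNs with $H\le1$, of all depths, filter widths and numbers of channels. Then $\Gamma(A)\to0$ as $A\to\infty$ if and only if $X$ is mixing of all orders.
\end{theorem}

Other bounds on $H$ follow by rescaling $X$. The condition concerns only the input. The labels may depend on arbitrarily distant parts of $X$, as solutions of global optimization problems often do.

\section{Training on images}

On a pixel grid the period must be an integer. Let the signals and filters live on $\Z^d$, and call a task $r$-local if Definition~\ref{def:local} holds with an i.i.d.\ field on $\Z^d$ in place of $\xi$. Draw a prime $p$ uniformly from $[A/2,A]$, and define $\Lcut$ and $\Ltor$ with $\M=p\mathbf I$. This is ordinary circular padding of a square image of random width.

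\begin{corollary}\label{cor:pixels}
For an $r$-local task on $\Z^d$, $A>4r+4$, and $\mathcal L\in\{\Lcut,\Ltor\}$, every CNN satisfies
\[
\big(\sqrt{\Linf}-\sqrt{\mathcal L}\big)^2\le C_{d,r}\,S^2\,\frac{\log(LK+2)\,\log A}{A}.
\]
\end{corollary}

At a fixed accuracy and fixed $S$, a width of order $\log(LK)\log\log(LK)$ is therefore enough, whereas \eqref{eq:old} asks for order $LK$. A logarithm is necessary for square windows. Take $X$ i.i.d., $Y=0$, and $v=\operatorname{lcm}(1,\dots,\lfloor A\rfloor)\,e_1$, so that $|v|\le e^{CA}$. The network $\frac12(x(t)-x(t-v))$ has loss zero on every square torus of side at most $A$, while $\Linf=\var(X)/2$.

\section{Conclusions}

With a random periodic window, the size of the training examples is set by the dependence range of the task and the norm of the network. It does not have to follow the receptive field. We found the rate for local tasks up to a logarithm, and the exact condition for uniform transfer on bounded ergodic inputs. Like the earlier bounds, ours concern expected losses and contain $H$, which can be large for a trained network. We do not know whether the logarithm in \eqref{eq:torus} is needed.

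\appendices
\section{Preliminaries and proof of Proposition~\ref{prop:basic}}\label{app:prelim}

Applying Minkowski's inequality to \eqref{eq:cnn}, one layer at a time, gives for any two random signals
\begin{equation}\label{eq:lip}
\|\Phi(X)(t)-\Phi(X')(t)\|_2\le H\sup_s\|X(s)-X'(s)\|_2 .
\end{equation}

\begin{lemma}\label{lem:geometry}
For all $\rho>0$ and $v\in\R^d$,
\begin{align}
P\big(u+[-\rho,\rho]^d\not\subset\W\big)&\le6d\rho/A,\label{eq:seam}\\
P\big(|v-\M z|\le\rho\text{ for some }z\in\Z^d\setminus\{0\}\big)&\le(27d\rho/A)^d.\label{eq:collision}
\end{align}
\end{lemma}
\begin{proof}
The point $\M^{-1}u$ is uniform on the unit cube and $|\M^{-1}s|\le3|s|/A$. This gives \eqref{eq:seam}.

For \eqref{eq:collision} we may assume $\rho\le A/6$. Fix $z\ne0$. The coordinates of $\M z$ are independent with densities at most $3d/(2A|z|)$, so $P(|v-\M z|\le\rho)\le(3d\rho/(A|z|))^d$. The event is possible only if $A|z|/3-\rho\le|v|\le A|z|+\rho$. Let $m\ge1$ be the least norm of a nonzero $z$ with this property. Every other such $z$ has $|z|\le3m+6\rho/A\le4m$, so there are at most $(9m)^d$ of them. A union bound finishes the proof.
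\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Condition on $(\M,u)$. If $u+[-LK/2,LK/2]^d\subset\W$, then $\Phi(\tilde X)(0)=\Phi(X)(u)$. Otherwise, \eqref{eq:lip} bounds their distance by $2H\sd(X)$. By \eqref{eq:seam}, the second case has probability at most $3dLK/A$. Since $\tilde Y(0)=Y(u)$, the triangle inequality gives the claim.
\end{proof}

\emph{Reduction to finite networks.} To bound the difference of two losses, it suffices to treat filters with finitely many taps. Indeed, replace a filter $h$ of total variation $\alpha>0$ by $n$ independent samples from $|h|/\alpha$, each with weight $\pm\alpha/n$ according to the sign of $h$. On any stationary square integrable signal, the convolution changes by $O(1/n)$ in mean square. Make this replacement from the last layer to the first and use \eqref{eq:lip}. Neither $H$ nor $K$ increases, and some realization approximates both losses as closely as we wish.

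A \emph{unit network} is a finite expression built from variables, called leaves, by two operations:
\[
g\mapsto\sigma\circ g\quad(\sigma\text{ is $1$-Lipschitz}),\qquad (g,g')\mapsto pg+(1-p)g'\quad(0\le p\le1).
\]
The maps $z\mapsto-z$, $z\mapsto0$ and $z\mapsto\sigma(cz)/c$ are $1$-Lipschitz. Normalizing each layer therefore shows that, for finitely many taps and any $c>0$, $\Phi(x)(0)/(cH)$ is a unit network in finitely many values $x(t)/c$. If $H$ or a standard deviation used for normalization is zero, we replace it by a positive number and pass to the limit.

\section{Tying independent inputs}

Periodicity forces some independent noise variables to be equal. The next lemma shows that a unit network barely notices this, provided that each pair is unlikely to be tied.

Fix a finite set $\mathcal I$, a unit network $f$, and for each leaf $k$ a set $\mathcal S_k\subset\mathcal I$ with at most $\kappa$ elements, where $\kappa\ge1$. A random environment $\omega$ determines three objects:
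\begin{itemize}
\item an equivalence relation $\sim$ on $\mathcal I$, under which no $\mathcal S_k$ contains two distinct equivalent elements;
\item the common law of i.i.d.\ variables $\zeta=(\zeta_i)_{i\in\mathcal I}$;
\item for each leaf $k$, a function of $(\zeta_i)_{i\in\mathcal S_k}$ with variance at most one, which is fed to that leaf.
\end{itemize}
Let $\zeta^\bullet$ have the same one-dimensional marginals as $\zeta$, but be constant on each class and independent across classes. Write $f(\zeta)$ and $f(\zeta^\bullet)$ for the two outputs.

\begin{lemma}\label{lem:tie}
Suppose that $P(i\sim j)\le\eta$ for all $i\ne j$, where $0<\eta\le1$. Then, with norms taken conditionally on $\omega$,
\[
\E_\omega\big(\|f(\zeta)\|_2-\|f(\zeta^\bullet)\|_2\big)^2\le C\kappa^2\eta\log(e/\eta).
\]
\end{lemma}

\begin{proof}
Put $\delta=\eta/4$. The environment is fixed until Step 5.

\emph{Step 1: weights and couplings.} Give each expression $g$ a vector $w(g)\in[0,1]^{\mathcal I}$ as follows. Leaf $k$ receives the indicator of $\mathcal S_k$, and
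\[
w(\sigma\circ g)=w(g),\qquad w(pg+(1-p)g')=pw(g)+(1-p)w(g').
\]
Then $\sum_iw_i\le\kappa$, and $w$ does not depend on $\omega$. Let $W_i=\sum_{j\sim i}w_j$. Resampling $\zeta_i$ changes $g(\zeta)$ by at most $\sqrt2\,w_i(g)$ in $L^2$. Resampling the common value of the class of $i$ changes $g(\zeta^\bullet)$ by at most $\sqrt2\,W_i(g)$. Both facts hold at a leaf, whose variables are independent in either model, and both operations preserve them.

Let $q\subset\mathcal I$ contain at most one element of each class. Set $\zeta^q_i=\zeta^\bullet_i$ for $i\in q$, and use fresh independent variables for $i\notin q$. Then $\zeta^q$ has the law of $\zeta$. Define
\[
D(g,q)=\|g(\zeta^q)-g(\zeta^\bullet)\|_2^2 .
\]
For every $q$, $D(f,q)$ bounds the square in the lemma.

Suppose that $q$ misses the class of $i$. Let $Z$ be the value of $\zeta^\bullet$ on that class, and let $Z'$ be the fresh variable at $i$. With all other variables suppressed, write $g(\zeta^{q\cup\{i\}})=\phi(Z)$, $g(\zeta^q)=\phi(Z')$ and $g(\zeta^\bullet)=\gamma(Z)$. Since $Z$ and $Z'$ are i.i.d.\ and independent of the other variables,
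\begin{equation}\label{eq:switch}
|D(g,q)-D(g,q\cup\{i\})|=\big|\E(\phi(Z)-\phi(Z'))(\gamma(Z)-\gamma(Z'))\big|\le2w_i(g)W_i(g).
\end{equation}

\emph{Step 2: a slow descent to a leaf.} Define random expressions $f_0=f,f_1,\dots$, independently of $\omega$ and of the noise.
\begin{itemize}
\item If $f_n=\sigma\circ g$, let $f_{n+1}=g$.
\item If $f_n=pg+(1-p)g'$ with $0<p<1$, change $p$ by $\pm\min\{p,1-p,\delta/4\}$ with a fair sign. If $p=1$ or $p=0$, pass to $g$ or $g'$, respectively.
\item If $f_n$ is a leaf, stay there.
\end{itemize}
A run of $\lceil4/\delta\rceil$ steps toward the nearer endpoint absorbs $p$, so the descent reaches a leaf almost surely. The vector $w(f_n)$ is a martingale whose coordinates move by at most $\delta/4$ per step. Moreover, $D(\sigma\circ g,q)\le D(g,q)$, and $D(\cdot,q)$ is convex. Hence, for every $q$,
\begin{equation}\label{eq:sub}
D(f_n,q)\le\E[D(f_{n+1},q)\mid f_0,\dots,f_n].
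\end{equation}

\emph{Step 3: choosing the coupling.} We track $\bar w_i=w_i(f_n)+\delta$ with a level $\lambda_i\in\{\delta,2\delta,4\delta,\dots\}$. Initially $\lambda_i\le\bar w_i<2\lambda_i$. After each step, go through $\mathcal I$ in a fixed order. Double $\lambda_i$ if $\bar w_i\ge2\lambda_i$, and halve it if $\bar w_i\le\lambda_i/2$. No level falls below $\delta$. Because the steps are small, every $i$ satisfies
\begin{equation}\label{eq:levels}
\lambda_i/4<\bar w_i<4\lambda_i\ \text{ at all times},\qquad
\lambda_i/2<\bar w_i<2\lambda_i\ \text{ after each pass}.
\end{equation}
The levels and their update times do not depend on $\omega$. Let $q$ select from each class the element of highest level, with ties broken by the fixed order. Let $q_n$ be the selection after pass $n$.

At leaf $k$, the elements of $\mathcal S_k$ have level above $1/2$, and all others have level below $2\delta\le1/2$. Thus $\mathcal S_k\subset q_n$ and $D(f_n,q_n)=0$. For fixed $\omega$, $D$ is bounded along the descent. Summing \eqref{eq:sub} and letting $n\to\infty$ shows that $D(f,q_0)$ is at most the expected total cost of the level updates. Here the cost of an update is the absolute change in $D$ caused by the resulting change of $q$.

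\emph{Step 4: the cost of one update.} Say that an update of $i$ has type $\lambda$ if it moves $\lambda_i$ between $\lambda$ and $2\lambda$, in either direction. Put $R_i=W_i-w_i$. If the update changes $q$, it exchanges $i$ with some $j\sim i$, $j\ne i$, whose level lies in $[\lambda,2\lambda]$. By \eqref{eq:levels},
\[
w_i,w_j\le8\lambda,\qquad \lambda\le4(w_j+\delta)\le4(R_i+\delta),\qquad W_i\le33(R_i+\delta).
\]
Two applications of \eqref{eq:switch} bound the cost by $2(w_i+w_j)W_i\le C\lambda(R_i+\delta)$. If $q$ does not change, the cost is zero and the last bound still holds.

\emph{Step 5: counting the updates.} Fix the descent and average over $\omega$. Since $\E_\omega R_i\le\eta\kappa$, an update of type $\lambda$ has mean cost at most $C\kappa\eta\lambda$.

Prepend the value $\delta$ to the sequence $\bar w_i$, which gives a submartingale. Let $U$ be its number of upcrossings of $[\lambda,2\lambda]$. Each period during which $\lambda_i\ge2\lambda$ starts with $\bar w_i\ge2\lambda$ and, if it ends, ends with $\bar w_i\le\lambda$. So $i$ has at most $2U$ updates of type $\lambda$. Doob's inequality \cite{Durrett} bounds the expected number of upcrossings of $[a,b]$ by a submartingale $Z_n$ by $\sup_n\E(Z_n-a)_+/(b-a)$. As $\lambda\ge\delta$, it gives $\E U\le w_i(f)/\lambda$.

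The updates of one type therefore cost at most $C\kappa\eta\sum_iw_i(f)\le C\kappa^2\eta$ in expectation. A type occurs only if $2\lambda\le1+\delta$, so there are at most $\log_2(1+1/\delta)$ types.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:pixels}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Appendix~\ref{app:prelim}, we may assume that $f=(\Phi(X)(0)-Y(0))/S$ is a unit network. Its leaves are $Y(0)/\sd(Y)$ and finitely many values $X(t)/\sd(X)$. We apply Lemma~\ref{lem:tie} with $\omega=\M$.

Let $n=\lfloor A/(3r)\rfloor$. Partition $\R^d$ into the cells $c_z+\M[0,1/n)^d$, where $c_z=\M z/n$ and $z\in\Z^d$. Distinct corners are at distance at least $A/(3n)\ge r$, and each cell lies within $A/n\le6r$ of its corner. Label cell $z$ by $\lfloor c_z/r\rfloor\in\Z^d$, rounding each coordinate. Distinct cells receive distinct labels.

Let $\zeta_i$ be the restriction of $\xi$ to the cell labeled $i$, translated by minus its corner. Two labels are equivalent if their cells differ by a vector of $\M\Z^d$. Unused labels form singleton classes and carry dummy variables. Given $\M$, the $\zeta_i$ are i.i.d. The tied variables describe the periodic lift of a Poisson process on $\R^d/\M\Z^d$. This lift has the law of $\xi^\bullet$, and that law is shift invariant.

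A leaf at position $t$ depends only on labels in $\mathcal S(t)=\{i\in\Z^d:|ri-t|\le8r\}$. This set has at most $\kappa=17^d$ elements and does not depend on $\M$. Let $\mathcal I$ be the union of these sets over the leaves. If $i\sim j$ and $i\ne j$, then $r(i-j)$ is within $r$ of a nonzero lattice vector. This has two consequences. First, $r|i-j|\ge A/3-r>16r$, so no $\mathcal S(t)$ contains both labels. Second, \eqref{eq:collision} allows $\eta=\min\{1,(27d)^d/N\}$.

Now $S\|f(\zeta)\|_2=\sqrt{\Linf}$ for every $\M$, and $S^2\,\E_{\M}\|f(\zeta^\bullet)\|_2^2=\Ltor$. Lemma~\ref{lem:tie} and the triangle inequality in $L^2$ of $\M$ give \eqref{eq:torus}.

For \eqref{eq:cut}, compare the jointly stationary signals $\tilde X(t)$ and $X^\bullet(u+t)$. They agree at $t=0$ when $u+[-r,r]^d\subset\W$. Given $(\M,u)$, both values have the law of $X(0)$. By \eqref{eq:seam}, their mean squared difference is at most $24d(r/A)\var(X)$. The same argument applies to $Y$. Hence \eqref{eq:lip} gives $(\sqrt{\Lcut}-\sqrt{\Ltor})^2\le24dS^2r/A$, and \eqref{eq:cut} follows.
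\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pixels}]
Use the pixels within $LK/2+r$ of the origin as $\mathcal I$, and congruence modulo $p$ as the relation. A leaf depends on a box of at most $\kappa=(2r+1)^d$ pixels, which are inequivalent because $p>2r$. Put $Q=LK+2r+2$. If $i\ne j$, then $i\sim j$ requires $p$ to divide a fixed nonzero integer of size at most $Q$. At most $\log Q/\log(A/2)$ primes in $[A/2,A]$ do so. By Chebyshev's estimate, this interval contains at least $A/(C\log A)$ primes. Lemma~\ref{lem:tie} therefore applies with $\eta=\min\{1,C(\log Q)/A\}$, which proves the claim for $\Ltor$. The comparison with $\Lcut$ is as above, with seam probability at most $4dr/A$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Let $\xi$ have intensity $r^{-d}$ and independent fair signs $\epsilon_y$ as marks. Put $X(t)=\sum_{y\in\xi}\epsilon_y\mathbf 1\{|t-y|\le r/2\}$. This signal has mean zero and variance one, and its values at distance greater than $r$ are independent.

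(i) Take $Y=0$ and $\Phi(x)(t)=x(t-v)$ with $|v|>A$.

(ii) Take $Y=0$ and $\Phi(x)(t)=\frac12(x(t)-x(t-v))$, where $v$ is a lattice vector with $|v|>r$.

(iii) Let $\Phi$ average its input over a cube of width $K$ and apply a ReLU. As $K\to\infty$, $\E\Phi(X)(0)\to0$. On the torus the average converges to $Z/\mu$, where $\mu=|\det\M|/r^d\le N$ and $Z$ is the sum of the signs in $\W$. Given $\M$, the variable $Z$ is symmetric with $\E Z^2=\mu$ and $\E Z^4=3\mu^2+\mu$. By H\"older's inequality,
\[
\E(Z/\mu)_+\ge\frac{(\E Z^2)^{3/2}}{2\mu(\E Z^4)^{1/2}}=\frac1{2\sqrt{3\mu+1}}\ge\frac1{4\sqrt N}.
\]
By Fatou's lemma, some $K$ has $\E\Phi(X^\bullet)(u)-\E\Phi(X)(0)>1/(5\sqrt N)$. Let $Y$ be a constant. As this constant tends to $+\infty$, $\sqrt{\Linf}-\sqrt{\Ltor}$ converges to that difference of means.

(iv) Take $v=(r/2)e_1$, $Y(t)=X(t+v)$ and $\Phi(x)(t)=x(t+v)$. Then $\Linf=0$, and
\[
\Lcut=\E|X([u+v])-X(u+v)|^2=2P(u+v\notin\W)\ge2\E|\M^{-1}v|\ge r/A .
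\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mixing}}

By rescaling, assume that $|X|,|Y|\le1$. We need an auxiliary lemma that reduces losses to moments of bounded order. That a norm constraint limits the effect of depth is a known theme \cite{GRS,NN}. We prove the form that we use.

\begin{lemma}\label{lem:poly}
Let $\varepsilon>0$. For every unit network $f$ with leaves in $[-1,1]$, the function $f-f(0)$ is uniformly within $\varepsilon$ of a polynomial whose degree and sum of absolute coefficients are at most $C_\varepsilon$.
\end{lemma}
\begin{proof}
Write $f$ as a tree. An internal node $v$ outputs $\sigma_v(z_v)$, where $z_v$ is a convex combination of its children. Let the root have the identity as its activation. Give each leaf the interval $[-1,1]$. Give $z_v$ the corresponding convex combination of the children's intervals, and give $v$ the image of that interval under $\sigma_v$.

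Moving constants into the parents, we may assume that these two intervals are $[-\ell'_v,\ell'_v]$ and $[-\ell_v,\ell_v]$. This changes $f$ by a constant and makes $|f|\le1$, so it suffices to approximate $f$. Put $a_v=\ell'_v-\ell_v\ge0$. Descend from any node, choosing children according to their weights. The expected sum of the $a_v$ along the path telescopes and is at most one.

Pushing signs from the root toward the leaves, we may also assume that $\sigma_v(\alpha)=-\ell_v$ and $\sigma_v(\beta)=\ell_v$ for some $\alpha\le\beta$ in $[-\ell'_v,\ell'_v]$. Then $\beta-\alpha\ge2\ell_v$, so $\alpha$ and $\beta$ are within $2a_v$ of the respective endpoints. The function $n_v(z)=z-\sigma_v(z)$ is nondecreasing and $2$-Lipschitz. Evaluating it at the endpoints gives $|n_v|\le3a_v$ on the interval. Extend it by constants to $\R$. Fix $0<\tau<1$.

\emph{Pruning.} Replace by zero each node at which the sum of the $a_v$ from the root first exceeds $1/\tau$. A random descent meets such a node with probability at most $\tau$, so $f$ changes by at most $\tau$.

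\emph{Smoothing.} If $a_v\le\tau$, replace $n_v(z)$ by its average $\bar n_v(z)$ over $[z-\tau,z+\tau]$. Otherwise let $\bar n_v=n_v$. In both cases $\bar n_v=a_v\psi_v$, where $|\psi_v|\le3$ and $\psi_v$ is $(3/\tau)$-Lipschitz. We claim that every node changes by at most $7\tau$. Let $\bar z_v$ be the new input of $v$, and suppose that $e=z_v-\bar z_v$ has $|e|\le7\tau$. An unsmoothed node is $1$-Lipschitz and preserves this bound. At a smoothed node the error is $e-\gamma$, where $\gamma=n_v(z_v)-\bar n_v(\bar z_v)$ and $|\gamma|\le6\tau$. Either $|e|\le\tau$, or monotonicity gives $e\gamma\ge0$. In both cases $|e-\gamma|\le7\tau$.

\emph{Iteration.} Unrolling the modified tree gives $\bar z=b-\mathcal Q\psi(\bar z)$. Each $b_v$ is a linear form in the leaves with absolute coefficient sum at most one. The quantity $(\mathcal Qy)_v$ is the expected sum of $a_cy_c$ over the internal nodes $c$ strictly below $v$ on a random descent. Thus $\mathcal Q$ is nonnegative and $\mathcal Q1\le1$. By the pruning, $\mathcal Q^j1\le\tau^{-j}/j!$. The iterates $z^{(0)}=b$, $z^{(j+1)}=b-\mathcal Q\psi(z^{(j)})$ stay in $[-4,4]$ and satisfy
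\[
|z_v^{(j)}-\bar z_v|\le3\,(3/\tau^2)^j/j!\,.
\]
Choose $j=j(\tau)$ that makes this at most $\tau$. Replace each $\psi_v$ by its Bernstein polynomial on $[-5,5]$. The $\psi_v$ are uniformly bounded and Lipschitz, so a degree depending only on $\tau$ keeps the first $j$ iterates within $\tau$ of their values. Since $\mathcal Q1\le1$, the resulting polynomials have degrees and absolute coefficient sums bounded in terms of $\tau$ alone. The total error at the root is at most $10\tau$.
\end{proof}

\subsection{Sufficiency}

For $Z\in\{1,Y,Y^2\}$ and $t=(t_0,\dots,t_k)$, define
\[
m(t)=\E\Big[Z(t_0)\prod_{j=1}^kX(t_j)\Big],\qquad m_A(t)=\E\,m([u+t_0],\dots,[u+t_k]).
\]
Thus $m_A$ is the same moment for $(\tilde X,\tilde Y)$. The function $m$ is bounded, uniformly continuous, and invariant under a common shift. We claim that mixing of all orders implies
\begin{equation}\label{eq:moments}
\sup_t|m_A(t)-m(t)|\to0\qquad\text{as }A\to\infty .
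\end{equation}

Take any sequences $A_n\to\infty$ and $t^n$. Along a subsequence, each difference $t_i^n-t_j^n$ converges or tends to infinity. This groups the indices into clusters. In $m$ we may replace $Z(t_0)$ by $\E[Z(0)\mid X]\circ\theta_{t_0}$. By mixing, $m(s^n)$ then converges to the product of the limiting cluster moments whenever $s^n$ has two properties. Its differences within clusters must equal those of $t^n$, and its differences between clusters must tend to infinity.

The random points $s_j^n=[u+t_j^n]$ have both properties in probability. A cluster is split by the boundary of $\W$ with vanishing probability, by \eqref{eq:seam}. If $|t_i^n-t_j^n|>\rho$, then $|s_i^n-s_j^n|\le\rho$ has probability at most $(27d\rho/A_n)^d$, by \eqref{eq:collision}. By bounded convergence, $m_{A_n}(t^n)$ and $m(t^n)$ have the same limit. This proves \eqref{eq:moments}.

Now let $H\le1$. We may assume that $\Phi(x)(0)$ is a unit network $f$. Put $g=f-f(0)$, so that $|g|\le1$. By Lemma~\ref{lem:poly} and \eqref{eq:moments}, the first two moments of $g(X)-Y(0)$ and of $g(\tilde X)-\tilde Y(0)$ differ by $o(1)$, uniformly in $f$. For any variable $V$, the norm $\|f(0)+V\|_2$ is the Euclidean length of $(f(0)+\E V,\sd(V))$. Hence $\Gamma(A)\to0$.

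\subsection{Necessity}

Suppose that $\Gamma(A)\to0$, and take $Z=1$ from now on.

\emph{The moments converge uniformly.} Adding a constant to the last nonlinearity and letting it tend to infinity shows that $|\E\Phi(X)(0)-\E\Phi(\tilde X)(0)|\le\Gamma(A)$ whenever $H\le1$. The map $z\mapsto z^k/k$ is $1$-Lipschitz on $[-1,1]$, and
\[
\prod_{j=1}^kx_j=\frac{k^k}{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\frac1k\sum_j\epsilon_jx_j\Big)^k .
\]
So a monomial is a combination of one-layer CNNs with $H\le1$, with coefficients depending only on $k$. This gives \eqref{eq:moments}.

\emph{The moments vary slowly.} We claim that, for matrices $\mathbf T$ acting on all points at once,
\begin{equation}\label{eq:slow}
\sup_t|m(\mathbf Tt)-m(t)|\to0\qquad\text{as }\mathbf T\to\mathbf I .
\end{equation}
By \eqref{eq:moments}, it suffices to prove this for $m_A$ with $A$ fixed. Let $y$ be uniform on the centered unit cube, and let $\{\cdot\}$ denote reduction modulo $\Z^d$ to that cube. With $\M'=\mathbf T^{-1}\M$,
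\[
m_A(t)=\E\,m\big((\M\{y+\M^{-1}t_j\})_j\big),\qquad
m_A(\mathbf Tt)=\E\,m\big((\mathbf T\M'\{y+\M'^{-1}t_j\})_j\big).
\]
The arguments of $m$ are bounded, so uniform continuity removes the outer $\mathbf T$ at a cost $o(1)$. Since $\M$ has a density, the law of $\M'$ converges to that of $\M$ in total variation. Both estimates are uniform in $t$, which proves \eqref{eq:slow}.

\emph{Slow variation gives mixing.} Let $F_1,\dots,F_k$ be polynomials in finitely many values of $X$, and put $c(t)=\E\prod_jF_j\circ\theta_{t_j}$. Such polynomials are dense in $L^k$ among functions of $X$, so by H\"older's inequality it suffices to verify Definition~\ref{def:mixing} for them. By uniform continuity of the moments, $c$ also satisfies \eqref{eq:slow}. Let the mutual distances in $t^n$ tend to infinity, with $t_1^n=0$.

For $k=2$ we may assume $\E F_2=0$. For each fixed $v$ there are $\mathbf T_n\to\mathbf I$ with $\mathbf T_nt_2^n=t_2^n+v$. Hence $c(0,t_2^n+v)-c(0,t_2^n)\to0$. Averaging over $v\in[0,R]^d$ gives
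\[
\limsup_n|c(t^n)|\le\|F_1\|_2\,\Big\|R^{-d}\int_{[0,R]^d}F_2\circ\theta_v\,dv\Big\|_2 .
\]
The right side tends to zero as $R\to\infty$, by the mean ergodic theorem.

For $k\ge3$ we use induction and the van der Corput argument familiar from weak mixing \cite{Bergelson}. After passing to a subsequence and relabeling, $T_n=|t_k^n|$ is the largest norm and $t_j^n/T_n\to v_j$, with $v_k\ne0$. By induction we may assume $\E F_k=0$. Apply \eqref{eq:slow} with $\mathbf T=(1+a/T_n)\mathbf I$ for $a=1,\dots,J$. This gives
\[
c(t^n)=\E\Big[F_1\cdot\frac1J\sum_{a=1}^J\prod_{j=2}^kF_j\circ\theta_{t_j^n+av_j}\Big]+o(1).
\]
The Cauchy--Schwarz inequality and the induction hypothesis yield
\[
\limsup_n|c(t^n)|^2\le\frac{\|F_1\|_2^2}{J^2}\sum_{a,b=1}^J\ \prod_{j=2}^k\E\big[F_j\cdot F_j\circ\theta_{(a-b)v_j}\big].
\]
All factors are bounded. By the case $k=2$, the last factor tends to zero as $|a-b|\to\infty$. Letting $J\to\infty$ gives $c(t^n)\to0$, so $X$ is mixing of all orders. \hfill$\square$

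\end{document}
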